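# Doubly Random Parallel Methods and an Arboricity Bound for Large Scale Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regularized linear models with many examples and many features. Accelerated methods that sample examples read each nonzero of the data matrix a number of times proportional to the norm of its row. Methods that sample features pay the norm of its column. We give a doubly random method that pays the smaller of the two, separately for every nonzero. Its arithmetic cost is of the same order, and it needs no more parallel iterations, up to a constant, than accelerated gradient descent. For data with $E$ nonzeros, arboricity $\rho$ and normalized Frobenius norm $\Phi$, we show that: (i) The running time is $O((E+\sqrt{\rho E}\,\Phi)\log(1/\epsilon))$. The coefficient of $\Phi$ is thus always $O(E^{3/4})$, while it can be of order $E$ in the bounds for row, column and entry sampling simultaneously. (ii) For every sparsity pattern, the method attains the optimal coefficient of $\Phi$, up to logarithmic factors, among randomized zero-respecting methods on data with matrix entries.

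## I. Introduction

Training a linear predictor on $N$ examples, with the parameter divided into $B$ blocks, means computing

$$x^*:=\operatorname*{argmin}_x F(x),\qquad F(x):=\frac1N\sum_{n=1}^N \ell_n\Big(\sum_{b=1}^B A_{nb}x_b\Big)+\sum_{b=1}^B\psi_b(x_b).\tag{1}$$

The losses $\ell_n$ are convex and $M$-smooth, and the regularizers $\psi_b$ are $m$-strongly convex. Ridge regression, regularized logistic regression and the elastic net have this form. We call $A_{nb}$ an *entry*. In the main case it is a scalar, but it may be a matrix. A *read* is one multiplication of a vector by $A_{nb}$ or $A_{nb}^T$. We ask how many reads, and how much time, are needed when both $N$ and $B$ are large.

Regard examples and blocks as the nodes of a bipartite graph. Its edge set $\mathcal E$, the *pattern*, consists of the $E$ nonzero entries. With $\|\cdot\|$ the Euclidean or operator norm, and $u,v$ denoting nodes of either kind, define

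$$s_{nb}=s_{bn}:=\sqrt{\tfrac{M}{Nm}}\|A_{nb}\|,\quad s_v^2:=\sum_u s_{uv}^2,\quad \Phi^2:=\sum_{(n,b)\in\mathcal E}s_{nb}^2,\quad \bar s:=\sqrt{\tfrac{M}{Nm}}\|A\|.\tag{2}$$

For scalar entries, the known first order bounds and ours are as follows, without logarithmic factors.

| Method | Cost |
|---|---|
| Full gradients [2] | $E(1+\bar s)$ |
| Sampling examples [3]–[5] | $\sum_{\mathcal E}(1+s_n)$ at best |
| Sampling features [4], [6] | $\sum_{\mathcal E}(1+s_b)$ at best |
| Sampling entries, for regression [7] | $E+\big(E\sum_v(\sum_u s_{uv})^2\big)^{1/2}$ |
| This paper | $\sum_{\mathcal E}\big(1+\min\{s_n,\ s_b,\ \tau_{nb}+\tau_{bn}\}\big)$ |

The numbers $\tau$ are defined in (5). Up to a constant, the last line is at most each of the others.

Sampling examples and sampling features are usually treated as alternatives, and Csiba and Richtárik [8] show that either can be far better on sparse data. Mokhtari, Koppel and Ribeiro [1] proposed to randomize in both dimensions at once. They observed that their algorithm, RAPSA, processes fewer features than parallel stochastic gradient descent. Their analysis does not yield this saving, because its iteration bound is inversely proportional to the fraction of updated blocks. Other doubly random methods appear in [9]–[13]. Yu, Lin and Yang [9] ask when such methods beat both one-sided families. They obtain gains for factorized data and for expensive proximal maps, but not for a general data matrix.

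The closest work is that of Carmon, Jin, Sidford and Tian [7]. In terms of $\Phi$, their bound is $E+\sqrt{d_{\max}E}\,\Phi$, where $d_{\max}$ is the largest number of nonzeros in a row or column. Our bound replaces this maximum degree by the arboricity. Krylov methods, sketching and the method of [14] have bounds in other parameters for quadratic losses, and we do not claim to dominate them.

We introduce the multirate random parallel algorithm (MRPA), in which every example and every block wakes up independently at its own rate (Section II). We prove linear convergence (Section III). Our main results are that each entry can be read at the rate of its slower endpoint, and that the resulting dependence on the pattern is nearly optimal for every pattern (Section IV).

The algorithm combines dual averaging [15], stored gradients [16], gradient extrapolation [17] and a two-vector representation of iterates [18]. Importance sampling with fractional powers is also used in [12]. Choosing between pushing and pulling edge by edge is a known database technique [19], and the passage to arboricity is a weighted form of an inequality of Chiba and Nishizeki [20]. The lower bound draws on Nesterov's chain [2], the direct sum argument of [21], and the extraction of expanders from dense graphs [22], [23].

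## II. Multirate Random Parallel Algorithm (MRPA)

We first put examples and blocks on the same footing. Nodes without edges decouple from the problem and are discarded. Define a skew-symmetric matrix $S$, whose other blocks are zero, and functions $h_v$ by

$$S_{nb}=-S_{bn}^T:=\sqrt{\tfrac M{Nm}}A_{nb},\qquad h_n(\phi):=\tfrac1N\ell_n\Big(\sqrt{\tfrac NM}\,\phi\Big),\qquad h_b(\phi):=\psi_b^*(\sqrt m\,\phi),\tag{3}$$

where $\psi_b^*$ is the convex conjugate. Then $\|S\|=\bar s$, and each $h_v$ is convex with a 1-Lipschitz gradient. Put $z_b^*:=\sqrt m\,x_b^*$ and $z_n^*:=\nabla h_n(\sum_bS_{nb}z_b^*)$. The optimality condition of (1) becomes

$$z_v^*=\nabla h_v(\phi_v^*)\quad\text{for all }v,\qquad \phi^*:=Sz^*.\tag{4}$$

**Rates.** For each ordered pair $(v,u)$ of neighbors, let

$$\tau_{vu}:=s_{uv}^{2/3}\Big(\sum_{u'}s_{u'v}^{2/3}\Big)^{1/2},\qquad r_{vu}:=1+\sqrt2\min\{s_v,\tau_{vu}\}.\tag{5}$$

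Since $\sum_u s_{uv}^2/s_v^2=\sum_u s_{uv}^2/\tau_{vu}^2=1$, we have

$$\sum_u s_{uv}^2/r_{vu}^2\le1.\tag{6}$$

Fix a stepsize $0<\gamma\le 1/(32(1+\bar s))$ and write $\theta:=1-\gamma$. Let $p(v,u)$ be the smallest element of $\{1,\frac12,\frac14,\dots\}$ that is at least $\min\{1,32\gamma r_{vu}\}$.

Neighbors of $v$ with the same value of $p(v,u)$ form a *level* of $v$. Denote the probabilities of the levels by $p_{v1}>p_{v2}>\cdots$, and the level containing $u$ by $k(v,u)$. Give level $k$ a weight $c_{vk}$ proportional to its contribution to the sum (6), normalized so that $\sum_kc_{vk}=1$.

**Updates.** Each level holds a running average $z_{vk}^t$ and two stored vectors $\hat y_{vk}^t$ and $\hat e_{vk}^t$. These determine

$$\phi_u^t:=\sum_vS_{uv}z^t_{v,k(v,u)},\qquad y_v^t:=\nabla h_v(\phi_v^t),\tag{7}$$

$$e_v^t:=2y_v^t-\sum_kc_{vk}\hat y_{vk}^t,\qquad \Delta_v^t:=e_v^t-e_v^{t-1},\qquad w_v^t:=e_v^t+\theta\Delta_v^t.\tag{8}$$

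At iteration $t$, each node independently draws $U_v^t$ uniformly from $[0,1]$. Level $k$ is *active* if $U_v^t\le p_{vk}$, and $\xi_{vk}^t$ is the indicator of this event. A node is active if its first level is. The averages are updated by

$$z_{vk}^{t+1}=\theta z_{vk}^t+\gamma\Big[\hat e_{vk}^t+\frac{\xi_{vk}^t}{p_{vk}}\big(w_v^t-\hat e_{vk}^t\big)\Big].\tag{9}$$

Inactive levels keep their stored vectors. Active levels set

$$\hat y_{vk}^{t+1}=y_v^t,\qquad \hat e_{vk}^{t+1}=2y_v^t-\sum_lc_{vl}\hat y_{vl}^{t+1}.\tag{10}$$

We start from $z_{vk}^0=0$ and $\hat y_{vk}^0=\hat e_{vk}^0=e_v^{-1}=\nabla h_v(0)$. The estimate of $x^*$ is $x_b^t:=y_b^t/\sqrt m$.

**Implementation.** The quantities in (7)–(8) are computed only when needed. A sleeping node does not have to follow its neighbors, because everything it needs from them is contained in their current averages.

Write $z_{vk}^t=\hat e_{vk}^t+\theta^t\tilde z_{vk}^t$. By (9), the pair $(\hat e_{vk},\tilde z_{vk})$ changes only when the level is active, so we store this pair in place of $z_{vk}$. Call $(v,u)$ *pushed* if $p(v,u)\le p_{u1}$ and *pulled* otherwise.

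1. Node $u$ keeps the sums of $S_{uv}\hat e_{v,k(v,u)}$ and of $S_{uv}\tilde z_{v,k(v,u)}$ over its pushed pairs $(v,u)$. When a level of $v$ is active, $v$ corrects these sums with two reads per pushed pair in that level.
2. Node $u$ obtains $\phi_u^t$ from its two sums and one read per pulled pair $(v,u)$.
3. The random numbers are drawn in advance, and $u$ computes $\phi_u^t,y_u^t,e_u^t$ only if it is active at iteration $t$ or $t+1$.

These rules reproduce (7)–(10) exactly.

## III. Convergence Analysis

We use the following assumptions throughout.

**Assumption 1.** Each $\ell_n$ is convex and has an $M$-Lipschitz gradient.

**Assumption 2.** Each $\psi_b$ is proper, closed and $m$-strongly convex, with $m>0$.

The regularizers may be nonsmooth and may encode constraints. No bound on the gradients is assumed.

Let $\mathbb E_t$ denote expectation given the random numbers of the iterations before $t$. All vectors with index $t$ in (7)–(8) are determined by this history. We measure the staleness of the stored gradients by

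$$D^t:=\sum_{v,k}c_{vk}p_{vk}\|y_v^t-\hat y_{vk}^t\|^2.$$

The first result bounds the sampling noise in terms of this quantity.

**Lemma 1.** *The iterates satisfy $\phi^{t+1}=\theta\phi^t+\gamma Sw^t+\nu^t$, where*

$$\mathbb E_t\nu^t=0,\qquad \mathbb E_t\|\nu^t\|^2\le\frac{12D^t+2\|\Delta^t\|^2}{32^2}.\tag{11}$$

*Proof.* See Appendix A.

To build a Lyapunov function, introduce the Fenchel gaps

$$\Gamma_v(\phi,a):=h_v(\phi)+h_v^*(a)-\langle\phi,a\rangle\ \ge\ \tfrac12\|\nabla h_v(\phi)-a\|^2.\tag{12}$$

The inequality holds because $h_v^*$ is 1-strongly convex. The gap vanishes at $a=\nabla h_v(\phi)$. With $G_v(a):=\Gamma_v(\phi_v^*,a)$, define

$$\begin{aligned}
P^t&:=\sum_v\Gamma_v(\phi_v^t,z_v^*)+\sum_{v,k}c_{vk}\Gamma_v(\phi_v^t,\hat y_{vk}^t),\\
Y^t&:=\sum_{v,k}\frac{2\gamma c_{vk}}{p_{vk}}\Big[(1-p_{vk})G_v(\hat y_{vk}^t)+p_{vk}G_v(y_v^t)\Big],\\
\Psi^t&:=P^t+Y^t+\gamma\langle S\Delta^t,e^t-z^*\rangle+\tfrac1{16}\|\Delta^t\|^2.
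\end{aligned}$$

Refreshing a stored gradient removes its term from $P^t$. This decrease pays for the noise in Lemma 1.

**Proposition 1.** *For all $t\ge0$, we have $\mathbb E_t\Psi^{t+1}\le(1-\gamma)\Psi^t$.*

*Proof.* See Appendix B.

Let $f$ be the average loss in (1), and define the initial error

$$R^2:=\|\phi^*\|^2=\tfrac MN\|Ax^*\|^2+\tfrac1m\|\nabla f(x^*)\|^2.$$

For ridge regression, $R^2=2(F(0)-F(x^*))$. We call a random point $x$ *$\epsilon$-accurate* if $m\,\mathbb E\|x-x^*\|^2\le\epsilon R^2$.

**Theorem 1.** *Under Assumptions 1 and 2, the iterates $x^t$ converge to $x^*$ almost surely, and*

$$m\,\mathbb E\|x^t-x^*\|^2\le3(1-\gamma)^tR^2.\tag{13}$$

*Proof.* See Appendix C.

With the largest stepsize, the iteration count has the order of the bound for accelerated full gradient descent, even when few nodes are active in each iteration.

## IV. Complexity Analysis

### A. Reads and Running Time

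For scalar entries we charge unit cost for real arithmetic, elementary functions, uniform random numbers, and evaluations of $\ell_n'$ and $(\psi_b^*)'$. For matrix entries we count reads and take the norms $s_{nb}$ as given.

**Theorem 2.** *Let $0<\epsilon\le1/2$. Run MRPA with $\gamma=1/(32(1+\bar s))$ for $T=\lceil\gamma^{-1}\ln(3/\epsilon)\rceil$ iterations. Then $x^T$ is $\epsilon$-accurate, and the following hold.*

*(i) For every $(n,b)\in\mathcal E$, the expected number of reads of $A_{nb}$ is $O(q_{nb}\log(1/\epsilon))$, where*

$$q_{nb}:=1+\min\{s_n,\ s_b,\ \tau_{nb}+\tau_{bn}\}.\tag{14}$$

*(ii) For scalar entries, the expected running time is $O(\sum_{\mathcal E}q_{nb}\log(1/\epsilon))$.*

*(iii) With $I$ processors, each performing one read per time slot, all reads fit in an expected $O((I^{-1}\sum_{\mathcal E}q_{nb}+1+\bar s)\log(1/\epsilon))$ slots.*

*The same statements hold with $\bar s$ replaced by any number in $[\bar s,\Phi]$.*

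*Proof.* See Appendix D.

In particular, (i) and (ii) do not require the spectral norm to be known. To isolate the role of the pattern, define

$$\Lambda:=\max_{a\ge0,\ \|a\|=1}\ \sum_{(n,b)\in\mathcal E}\min\{a_n,a_b\},\qquad \rho:=\max_{X\neq\emptyset}\frac{|\mathcal E(X)|}{|X|}.\tag{15}$$

Here $a$ has one coordinate per node, and $\mathcal E(X)$ is the set of edges inside the node set $X$. The density $\rho$ is at most the arboricity and is of the same order.

**Corollary 1.** *We have $\sum_{\mathcal E}q_{nb}\le E+\sqrt2\Lambda\Phi$ and $\Lambda\le\sqrt{\rho E}\le E^{3/4}$. Hence, for scalar entries, MRPA runs in expected time*

$$O\big((E+\Lambda\Phi)\log(1/\epsilon)\big)\le O\big((E+\sqrt{\rho E}\,\Phi)\log(1/\epsilon)\big).\tag{16}$$

*For scalar entries, $\sum_{\mathcal E}q_{nb}$ is also at most a constant times each earlier bound in the table.*

*Proof.* See Appendix D.

The gain can be polynomial. Take entries $\pm1$ and $\lambda:=\sqrt{M/(Nm)}\ge1$. Suppose that a constant fraction of the nonzeros lies in rows with $d$ nonzeros, and another constant fraction in columns with $d$ nonzeros. Suppose also that each nonzero has a row or a column with $O(1)$ nonzeros. This is a simple model of data with both long documents and common words. All four earlier bounds are $\Omega(E\lambda\sqrt d)$, while ours is $O(E\lambda)$. When $d$ is of order $E$, these are $\Omega(E\Phi)$ and $O(\sqrt E\,\Phi)$.

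The regularizer can be dropped for least squares with $A^TA/N\succeq mI$, at the price of a factor $\log(2+\bar s)$. Given a point $x'$, minimize $f(x'+u)+\frac m2\|u\|^2$ over $u$. The exact solution at least halves the distance to $x^*$, and this subproblem has $R^2\le(1+\bar s^2)m\|x'-x^*\|^2$. Solving it with $\epsilon=1/(16(1+\bar s^2))$ therefore multiplies the root mean square error by at most $3/4$.

### B. A Lower Bound for Every Pattern

We now show that $\Lambda$ is the right coefficient in (16). Consider ridge regression, with $\ell_n(u)=\frac12\|u-o_n\|^2$ and $\psi_b(x_b)=\frac m2\|x_b\|^2$.

We use the zero-respecting model [24]. Initially, only the coordinates in the supports of the observations $o_n$ are *reached*. A read must be applied to a vector supported on reached coordinates, and the support of its result becomes reached. The output must also be supported on reached coordinates. Reads may be chosen adaptively and at random. The model contains every method that starts at zero and forms linear combinations of observations and earlier products, including RAPSA and MRPA.

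**Theorem 3.** *There is a universal constant $c>0$ with the following property. Let $\mathcal E$ be any nonempty pattern, let $\Phi_0>0$ and $0<\epsilon\le1/16$, and put $L:=\log_2(4E)$. There is a ridge regression problem with matrix entries, vanishing outside $\mathcal E$ and satisfying $\Phi\le\Phi_0$, on which every zero-respecting method with an $\epsilon$-accurate output makes at least*

$$\Big(\frac{c\,\Lambda\Phi_0}{L^4}-E\Big)\ln\frac1\epsilon\tag{17}$$

*reads in expectation.*

*Proof.* See Appendix E.

Theorem 2(i) and the first part of Corollary 1 apply to matrix entries. Thus, once $\Lambda\Phi_0\ge2EL^4/c$, the optimal number of reads in this model is $\Lambda\Phi_0\log(1/\epsilon)$ up to a factor $O(L^4)$, for each individual pattern.

## V. Conclusions

For regularized linear models, randomizing over examples and features together gives a better bound than choosing the better of the two dimensions, because the choice can be made for each entry. MRPA achieves this in arithmetic time and keeps the parallel iteration count of accelerated gradient descent. The effect of sparsity is described by the graph parameter $\Lambda$, which is controlled by the arboricity.

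The lower bound concerns zero-respecting methods and uses entries of large dimension. It does not exclude faster algorithms that exploit scalar entries, and we do not know whether its logarithmic loss can be removed.

## Appendix

### A. Proof of Lemma 1

By (7) and (9), with $k=k(v,u)$,

$$\nu_u^t=\gamma\sum_v\Big(\frac{\xi_{vk}^t}{p_{vk}}-1\Big)S_{uv}(w_v^t-\hat e_{vk}^t).$$

For fixed $u$, the summands are conditionally independent and centered. Those with $p_{vk}=1$ vanish. If $p_{vk}<1$, then $\gamma r_{vu}\le p_{vk}/32$ for all $u$ in the level. By (6), $c_{vk}$ is at least the sum of $s_{uv}^2/r_{vu}^2$ over the level. Hence $\gamma^2\sum_{u:k(v,u)=k}s_{uv}^2\le c_{vk}p_{vk}^2/32^2$. Since $\xi^t_{vk}/p_{vk}$ has variance at most $1/p_{vk}$,

$$32^2\,\mathbb E_t\|\nu^t\|^2\le\sum_{v,k}c_{vk}p_{vk}\|w_v^t-\hat e_{vk}^t\|^2\le2\sum_{v,k}c_{vk}p_{vk}\|e_v^t-\hat e_{vk}^t\|^2+2\|\Delta^t\|^2.\tag{18}$$

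Fix $v$ and $t$, and drop them from the notation. We claim that

$$\hat e_k=2\hat y_k-\sum_lc_l\hat y_{\max(k,l)}.$$

This holds initially. It holds after an activation of level $k$, because all levels $l\le k$ are then active too. Until the next such activation no level $l\ge k$ changes, which proves the claim.

With $d_k:=y-\hat y_k$, the claim gives $e-\hat e_k=d_k+\sum_lc_ld_{\min(k,l)}$. As the probabilities decrease, $p_k\|d_{\min(k,l)}\|^2\le p_k\|d_k\|^2+p_l\|d_l\|^2$. Convexity of the squared norm yields

$$\sum_kc_kp_k\|e-\hat e_k\|^2\le2\sum_kc_kp_k\|d_k\|^2+2\sum_{k,l}c_kc_lp_k\|d_{\min(k,l)}\|^2\le6\sum_kc_kp_k\|d_k\|^2.$$

Summing over $v$ and substituting in (18) proves (11). ∎

### B. Proof of Proposition 1

Put $\chi:=\phi^{t+1}-\theta\phi^t-\gamma\phi^*=\gamma S(w^t-z^*)+\nu^t$. Since $\theta+\gamma=1$, the expression

$$\Gamma_v(\phi_v^{t+1},a)-\theta\Gamma_v(\phi_v^t,a)-\gamma G_v(a)+\langle\chi_v,a\rangle$$

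does not depend on $a\in\operatorname{dom}h_v^*$. Comparing with its value at $y_v^{t+1}$ gives

$$\Gamma_v(\phi_v^{t+1},a)=\theta\Gamma_v(\phi_v^t,a)+\gamma G_v(a)-\gamma G_v(y_v^{t+1})-\theta\Gamma_v(\phi_v^t,y_v^{t+1})+\langle\chi_v,y_v^{t+1}-a\rangle.$$

Apply this to $a=z_v^*$ with weight one and to $a=\hat y_{vk}^{t+1}$ with weight $c_{vk}$. Sum the results, add $Y^{t+1}$, and use $G_v(z_v^*)=0$. The terms $G_v(y_v^{t+1})$ cancel, leaving

$$\begin{aligned}
P^{t+1}+Y^{t+1}={}&\theta\Big[\sum_v\Gamma_v(\phi_v^t,z_v^*)+\sum_{v,k}c_{vk}\Gamma_v(\phi_v^t,\hat y_{vk}^{t+1})\Big]\\
&+\sum_{v,k}\frac{2\gamma c_{vk}}{p_{vk}}\Big(1-\frac{p_{vk}}2\Big)G_v(\hat y_{vk}^{t+1})\\
&-2\theta\sum_v\Gamma_v(\phi_v^t,y_v^{t+1})+\langle\chi,e^{t+1}-z^*\rangle.
\end{aligned}$$

We have $\Gamma_v(\phi_v^t,\hat y_{vk}^{t+1})=(1-\xi_{vk}^t)\Gamma_v(\phi_v^t,\hat y_{vk}^t)$. By (12), the bracket therefore has conditional expectation at most $P^t-D^t/2$. Since $p_{vk}\ge2\gamma$, the second line has conditional expectation at most $\theta Y^t$. Define

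$$J:=\tfrac12D^t+\mathbb E_t\|y^{t+1}-y^t\|^2.$$

Using (12) in the third line, we obtain

$$\mathbb E_t[P^{t+1}+Y^{t+1}]\le\theta(P^t+Y^t)-\theta J+\mathbb E_t\langle\chi,e^{t+1}-z^*\rangle.\tag{19}$$

Next, $w^t=e^{t+1}-\Delta^{t+1}+\theta\Delta^t$. Skew symmetry of $S$ gives

$$\langle S(w^t-z^*),e^{t+1}-z^*\rangle=-\langle S\Delta^{t+1},e^{t+1}-z^*\rangle+\theta\langle S\Delta^t,e^t-z^*\rangle+\theta\langle S\Delta^t,\Delta^{t+1}\rangle.$$

Also $\mathbb E_t\langle\nu^t,e^{t+1}-z^*\rangle=\mathbb E_t\langle\nu^t,\Delta^{t+1}\rangle$, because $\nu^t$ is centered. Since $\gamma\|S\|\le1/32$, Young's inequality gives

$$\gamma\theta\langle S\Delta^t,\Delta^{t+1}\rangle\le\tfrac1{64}\big(\|\Delta^t\|^2+\|\Delta^{t+1}\|^2\big),\qquad \langle\nu^t,\Delta^{t+1}\rangle\le8\|\nu^t\|^2+\tfrac1{32}\|\Delta^{t+1}\|^2.$$

Substituting these relations and (11) in (19),

$$\mathbb E_t\Psi^{t+1}\le\theta\Psi^t-\theta J+\Big(\frac1{32}-\frac\theta{16}\Big)\|\Delta^t\|^2+\frac3{32}D^t+\frac7{64}\mathbb E_t\|\Delta^{t+1}\|^2.\tag{20}$$

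Finally,

$$\Delta_v^{t+1}=2(y_v^{t+1}-y_v^t)-\sum_kc_{vk}\xi_{vk}^t(y_v^t-\hat y_{vk}^t).$$

The inequality $\|2a-a'\|^2\le6\|a\|^2+3\|a'\|^2$ and convexity give $\mathbb E_t\|\Delta^{t+1}\|^2\le6J$. As $D^t\le2J$, the last two terms of (20) total at most $27J/32$. Since $\theta\ge31/32$, the claim follows. ∎

### C. Proof of Theorem 1

We have $e_v^t-z_v^*=(y_v^t-z_v^*)+\sum_kc_{vk}(y_v^t-\hat y_{vk}^t)$. By (12), $\|e^t-z^*\|^2\le4P^t$. Therefore

$$\gamma|\langle S\Delta^t,e^t-z^*\rangle|\le\tfrac1{16}\|\Delta^t\|^2+\tfrac1{256}\|e^t-z^*\|^2\le\tfrac1{16}\|\Delta^t\|^2+\tfrac1{64}P^t.$$

It follows that $\Psi^t\ge\frac{63}{64}P^t\ge\frac13\|y^t-z^*\|^2\ge\frac m3\|x^t-x^*\|^2$.

Initially $\phi^0=0$, $\Delta^0=0$ and $\hat y_{vk}^0=y_v^0$. Since $2\gamma\le p_{vk}$,

$$\Psi^0\le\sum_v\big[\Gamma_v(0,z_v^*)+\Gamma_v(\phi_v^*,y_v^0)\big]=\sum_v\langle\phi_v^*,\nabla h_v(\phi_v^*)-\nabla h_v(0)\rangle\le R^2.$$

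Proposition 1 now gives (13). The series $\sum_t\|x^t-x^*\|^2$ has finite expectation, so $x^t\to x^*$ almost surely. ∎

### D. Proofs of Theorem 2 and Corollary 1

*Theorem 2.* Accuracy follows from (13), and $\gamma T=O(\log(1/\epsilon))$.

In one iteration, a pushed pair $(v,u)$ costs $2p(v,u)$ reads in expectation. A pulled pair costs at most $2p_{u1}$. By the rule that chooses between them, the cost is at most

$$2\min\{p(v,u),p_{u1}\}\le128\gamma\min\{r_{vu},1+\sqrt2s_u\}=128\gamma\big(1+\sqrt2\min\{s_v,s_u,\tau_{vu}\}\big).$$

Initialization and output add $O(1)$ reads per entry. Summing over iterations and over the two directions proves (i).

For (ii), each node maintains $\sum_kc_{vk}\hat y_{vk}$ and scans its levels in order until it meets an inactive one. Apart from reads, its expected work per iteration is

$$O\Big(\sum_kp_{vk}\Big)=O(p_{v1})=O(\gamma(1+s_v)).$$

Each of the three terms in the minimum in (14) is at least $s_{nb}$. Since $s_v\le\sum_us_{uv}$, we get $\sum_v(1+s_v)\le2\sum_{\mathcal E}q_{nb}$. The work at the nodes is therefore within the claimed bound.

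Activation times are generated by geometric gaps and placed in one list per iteration, at cost $O(T)$ plus $O(1)$ per activation. Computing the rates and sorting them into levels by counting sort costs $O(E+\log(1/\gamma))$. These costs are also within the bound, because $\bar s\le\Phi\le\sum_{\mathcal E}s_{nb}$.

For (iii), all pulls of an iteration can run simultaneously, and then all pushes can. Thus $Q$ reads need at most $Q/I+2T+O(1)$ slots. The arguments are unchanged if $\bar s$ is replaced by a number in $[\bar s,\Phi]$. ∎

*Corollary 1.* The first inequality follows from $\sum_vs_v^2=2\Phi^2$. For any $a\ge0$,

$$\sum_{\mathcal E}\min\{a_n^2,a_b^2\}=\int_0^\infty\big|\mathcal E(\{v:a_v^2>\eta\})\big|\,d\eta\le\rho\|a\|^2.\tag{21}$$

The Cauchy–Schwarz inequality gives $\Lambda\le\sqrt{\rho E}$. In a bipartite graph $|\mathcal E(X)|\le|X|^2/4$, so $\rho\le\sqrt E/2$.

The comparison with the first three lines of the table is immediate, as $s_n\le\bar s$ for scalar entries. For the fourth, Hölder's inequality gives

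$$\sum_u\tau_{vu}=\Big(\sum_us_{uv}^{2/3}\Big)^{3/2}\le\sqrt{\deg v}\,\sum_us_{uv}.$$

Summing over $v$ and applying Cauchy–Schwarz completes the proof. ∎

### E. Proof of Theorem 3

We split the pattern into expanders, build a branching chain on each, and show that reads advance slowly along a random branch. Below, $C$ denotes universal constants that are at least one.

**Step 1: decomposition.** Let $\delta:=1/L$. Among the subgraphs of the remaining graph, with $E'$ edges and $V'$ nodes, choose one that maximizes $(E')^{1-\delta}/V'$. Remove its edges and repeat until none are left. This partitions $\mathcal E$ into pieces $H_i$ with $E_i$ edges, $V_i$ nodes and density $k_i:=E_i/V_i$. They have three properties.

(a) When $H_i$ is chosen, every subgraph of the remaining graph has density at most $2k_i$. This follows from maximality and $E^\delta\le2$.

(b) Every degree $d$ in $H_i$ is at least $k_i$. Indeed, comparing with the subgraph obtained by deleting that node gives $1-d/E_i\le(1-d/E_i)^{1-\delta}\le1-1/V_i$.

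(c) $H_i$ has conductance at least $1/(4L)$. To see this, take a node set $X$ with at most half of the total degree. Let $\mu_1$, $\mu_2$ and $\mu_0$ be the fractions of edges inside $X$, inside its complement and across the cut. Then $\mu_1\le1/2$. Maximality, applied to both sides, gives

$$1\ge\mu_1^{1-\delta}+\mu_2^{1-\delta}\ge2^\delta\mu_1+\mu_2.$$

Hence $\mu_0\ge(2^\delta-1)\mu_1\ge2\mu_1/(3L)$. The total degree of $X$ is $(2\mu_1+\mu_0)E_i\le4L\mu_0E_i$, as required.

Put $W:=\sum_iE_ik_i$. The densities lie in $[1/2,\sqrt E/2]$, so they fall into at most $L$ classes $[2^{j-1},2^j)$. Apply (a) to the first piece chosen in class $j$. It shows that every subgraph of the union of this class has density at most $2^{j+1}$. By (21), every unit vector $a\ge0$ satisfies

$$\sum_i\frac1{k_i}\sum_{(n,b)\in H_i}\min\{a_n^2,a_b^2\}\le4L.$$

Cauchy–Schwarz then gives $\Lambda^2\le4LW$.

Set $\omega_i:=k_i\Phi_0/(2\sqrt W)$ and discard the pieces with $\omega_i<1$. Summing over the others,

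$$Z:=\sum_iE_i\omega_i\ge\frac{\Phi_0\sqrt W}2-E\ge\frac{\Lambda\Phi_0}{4\sqrt L}-E.\tag{22}$$

If no piece remains, (17) is nonpositive for $c\le1/4$ and there is nothing to prove. Otherwise let $\alpha_i:=E_i\omega_i/Z$, so that $\sum_i\alpha_i=1$.

**Step 2: the instance.** Fix a remaining piece and omit the index $i$ from $\omega$ and $\alpha$. Let $q\in(0,1)$ solve $\omega(q^{-1}-q)=1$. Then $q^2\ge\exp(-1/\omega)$. Choose an even $K\ge4$ with $q^{2K}\le\epsilon$.

Fix an example node of $H_i$. Consider the tree of all walks in $H_i$ that start there and have length at most $K$, with backtracking allowed. Each walk $\pi$ contributes one coordinate to the node at which it ends. Walks of odd length thus give coordinates of $x$. If $\pi'$ has length $j$ and extends $\pi$ by one edge, set

$$S_{\pi'\pi}=-S_{\pi\pi'}:=\frac{\beta_j}{\sqrt{\deg\pi}},\qquad \beta_1:=1,\quad\beta_2=\dots=\beta_{K-1}:=\omega,\quad\beta_K:=\sqrt{\omega q}.$$

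Here $\deg\pi$ is the degree in $H_i$ of the endpoint of $\pi$. Different pieces use disjoint coordinates, and a node without coordinates receives an unused one. This defines $A$ through (3), with $M=1$.

A tree vertex has at most one parent and at most one child across any given edge of $H_i$. Each entry is therefore a sum of two weighted partial matchings. By (b), $s_{nb}\le2\omega_i/\sqrt{k_i}$ on $H_i$. Hence $\Phi^2\le4\sum_iE_i\omega_i^2/k_i\le\Phi_0^2$.

For ridge regression, (4) reads $z^*=Sz^*-o/\sqrt N$, with $o$ extended by zero to the blocks. Its solution is unique because $S$ is skew-symmetric. We take $o$ supported on the roots. Let $\Pr(\pi)$ be the probability that a simple random walk begins with $\pi$, and try $z_\pi^*=\zeta_j\sqrt{\Pr(\pi)}$ at depth $j$. Away from the root, the equations become

$$\zeta_j=\beta_j\zeta_{j-1}-\beta_{j+1}\zeta_{j+1}\quad(1\le j<K),\qquad\zeta_K=\beta_K\zeta_{K-1}.$$

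They are solved by

$$\zeta_0=(1+\omega q)\zeta_1,\qquad \zeta_j=q^{j-1}\zeta_1\quad(1\le j<K),\qquad\zeta_K=\sqrt{\omega q}\,\zeta_{K-1}.$$

Take $\zeta_1^2=\alpha(1-q^4)$, and choose the observation at the root to satisfy the remaining equation.

The vector $\phi^*=Sz^*$ equals $-\zeta_1$ at the root and agrees with $z^*$ elsewhere. Since $\omega q=q^2/(1-q^2)$, the piece contributes $\zeta_1^2+\zeta_1^2/(1-q^2)\le3\alpha$ to $\|\phi^*\|^2$. Thus $R^2\le3$.

**Step 3: progress along a random branch.** Fix an outcome of the method, with $Q_i$ reads in $H_i$. The reached coordinates of this piece form a subtree containing the root. A new vertex can be reached only from its parent, by a read of the corresponding edge. Draw an independent simple random walk from the root, and let $\sigma_i$ be the length of its longest reached prefix. We claim that

$$\mathbb E_{\rm walk}[\sigma_i+1]\le CL^3(Q_i/E_i+1).\tag{23}$$

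If $E_i=1$, this holds because $\sigma_i\le Q_i$. Suppose $E_i\ge2$.

We use the standard conductance bound [25]. On a graph with $E_i$ edges and conductance at least $\varphi$, the lazy random walk from any node is, after $t$ steps, within total variation distance $\sqrt{2E_i}\exp(-t\varphi^2/4)$ of stationarity. By (c), this distance is at most $1/4$ after some $t_0=O(L^3)$ steps.

The lazy walk at time $t_0$ is the simple walk at an independent binomial time, which is at most $t_0$. The edge traversed next is within distance $1/4$ of a uniform edge. So, for any set $\mathcal D$ of at most $E_i/2$ edges, one of the first $t_0+1$ steps uses an edge outside $\mathcal D$ with probability at least $1/4$. This holds from every starting node. The expected time to use such an edge is therefore at most $4(t_0+1)$.

Divide the reads in $H_i$ into consecutive batches of $\lfloor E_i/2\rfloor$ reads, the last possibly shorter. There are at most $3Q_i/E_i+1$ batches. Put $j_0:=0$, and let $j_l$ be the first step of the walk after $j_{l-1}$ whose edge is not read in batch $l$.

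After batch $l$, the reached prefix has length at most $j_l$. Indeed, by induction the vertex at depth $j_l$ is unreached before that batch, and the batch does not read its edge. The $j_l$ are stopping times, so the strong Markov property gives $\mathbb E[j_l-j_{l-1}]\le4(t_0+1)$. Summing over the batches proves (23).

**Step 4: the error.** The output vanishes on unreached coordinates. Piece $i$ therefore contributes to $m\|x-x^*\|^2$ at least

$$\mathbb E_{\rm walk}\sum_{\substack{\sigma_i<j<K\\ j\text{ odd}}}\zeta_j^2\ \ge\ \alpha_i\big(\mathbb E_{\rm walk}\,q^{2\sigma_i+2}-q^{2K}\big)\ \ge\ \alpha_i\Big(\mathbb E_{\rm walk}\exp\Big(-\frac{\sigma_i+1}{\omega_i}\Big)-\epsilon\Big).$$

Let $Q$ be the total number of reads. Sum over the pieces and apply Jensen's inequality over the walks, the weights $\alpha_i$ and the randomness of the method. Using (23) and $\alpha_i/\omega_i=E_i/Z$,

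$$3\epsilon\ge m\,\mathbb E\|x-x^*\|^2\ge\exp\Big(-\frac{CL^3(\mathbb EQ+E)}Z\Big)-\epsilon.$$

Thus $\mathbb EQ\ge Z\ln(1/(4\epsilon))/(CL^3)-E$. For $\epsilon\le1/16$ we have $\ln(1/(4\epsilon))\ge\frac12\ln(1/\epsilon)\ge1$. Substituting (22) gives (17). ∎
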